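# Distributed Rate Allocation for Inelastic Flows: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chiang, Zhang, and Hande showed that the standard price-based algorithm finds a globally optimal rate allocation, even for nonconcave utilities, if the price-based rate allocation is continuous at all optimal prices. We give a short, self-contained proof in their setting: rates are bounded, the source problems and the dual problem have solutions, and the step sizes are of the usual kind, such as $\beta/t$, or otherwise drive the prices to an optimal price. Earlier proofs establish convergence of the prices and then certify optimality by a second argument. We show that the inequality behind price convergence already contains the certificate. The proof needs no subgradient theorem, differentiation, price perturbation, or complementary slackness.**

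**The same inequality shows that, for upper semicontinuous utilities and step sizes that vanish but are not summable, the rates can converge only to a global optimum. A one-link example shows that continuity at an optimal price, although stated to be necessary for convergence, is not.**

**Keywords:** Network utility maximization, Nonconcave utility, Pricing, Lagrange duality, Subgradient method.

## I. Introduction and Review

### A. Overview

Shenker [13] observed that real-time and adaptive applications are poorly described by concave utility functions. The pricing framework of Kelly, Maulloo, and Tan [9] relies on concavity, and without it price-based rate control can fail to reach even a feasible allocation [11]. Chiang, Zhang, and Hande [3, Theorem 2] (see also [8]) found a condition that excludes such failures: the sources' response to prices should be continuous at the optimal prices.

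This paper asks how little is needed to prove their theorem. The classical analysis of the price update measures the distance from the current price to an optimal price. We measure the distance to an *arbitrary* price, which costs nothing more. Optimal comparison prices then give convergence, large ones give feasibility, and the zero price gives optimality.

The rest of this section fixes the model and reviews earlier proofs. Section II states the theorem and two by-products. The complete proof of the theorem is Appendix A, which quotes no outside result beyond elementary facts about sequences.

### B. Network utility maximization

Source $s$ sends at a rate $x_s\in[0,M_s]$ along a fixed route and receives utility $U_s(x_s)$. Let $X=\prod_s[0,M_s]$ and $U(x)=\sum_sU_s(x_s)$. With routing matrix $R$ and capacity vector $c$, the vector of spare capacities is $h(x)=c-Rx$. The problem is

$$\text{maximize } U(x)\quad\text{subject to } h(x)\succeq0,\quad x\in X. \tag{1}$$

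The utilities need not be concave or continuous, and may take the value $-\infty$, as $\log x_s$ does at zero. Since $X$ is bounded, there is a constant $G$ with $\|h(x)\|\le G$ on $X$. All norms are Euclidean.

### C. Dual problem and canonical distributed algorithm

For link prices $\lambda\succeq0$, define

$$L(x,\lambda)=U(x)+\lambda^Th(x),\qquad g(\lambda)=\max_{x\in X}L(x,\lambda),\qquad D^*=\inf_{\lambda\succeq0}g(\lambda).$$

A maximizer of $L(\cdot,\lambda)$ is a *price-based rate allocation* at $\lambda$. A price with $g(\lambda)=D^*$ is *optimal*. The duality gap is $D^*$ minus the optimal value of (1). The following two assumptions, both present implicitly in [3], are in force throughout.

**Assumption 1.** For every $\lambda\succeq0$, the maximum defining $g(\lambda)$ is finite and attained.

**Assumption 2.** An optimal price exists.

Assumption 1 holds if each $U_s$ is upper semicontinuous and not identically $-\infty$. The bound on $h$ gives $|g(\lambda)-g(\mu)|\le G\|\lambda-\mu\|$, so $g$ is continuous. Assumption 2 is then automatic if some allocation of finite utility leaves spare capacity on every link (see Appendix C).

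Starting from any $\lambda(1)\succeq0$, with step sizes $\alpha(t)>0$, the *canonical distributed algorithm* repeats

$$x(t)\in\operatorname*{argmax}_{x\in X}L(x,\lambda(t)), \tag{2}$$

$$\lambda(t+1)=\big[\lambda(t)-\alpha(t)\,h(x(t))\big]^+. \tag{3}$$

Step (2) splits over the sources, and step (3) over the links. Ties in (2) may be broken arbitrarily.

We call the price-based rate allocation *continuous at $\lambda^*$* if there is a maximizer $x^*(\lambda^*)$ at $\lambda^*$ such that, whenever $\lambda_n\to\lambda^*$ and $y_n$ is a maximizer at $\lambda_n$, we have $y_n\to x^*(\lambda^*)$. Taking $\lambda_n=\lambda^*$ shows that the maximizer at $\lambda^*$ is then unique. This is the convention of [3], under which every selection of maximizers must be continuous.¹

¹ Suppose every selection is continuous at $\lambda^*$. The maximizer there is unique, since altering a continuous selection at $\lambda^*$ alone destroys its continuity. A sequence violating our definition would then have a violating subsequence with distinct prices, and this would extend to a discontinuous selection. The converse is immediate.

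### D. Earlier proofs

The earlier proofs known to us all have two stages. The first shows that the prices converge, usually by quoting the theory of subgradient methods [4], [14]. The second shows that the resulting allocation is optimal, in one of three ways.

- In [3, Appendix D], each link price is perturbed, with separate cases for positive and zero prices. This gives feasibility and complementary slackness, which are then used to close the duality gap.
- The shortest route we know combines textbook results [2]. Danskin's theorem [5] makes $g$ differentiable at the optimal price. The first-order condition for the dual problem gives feasibility and complementary slackness, and Everett's argument [6] gives optimality.
- Zhu and Martínez [16] treat a multi-agent algorithm with a unique Lagrangian optimizer at the limiting price. They establish complementary slackness, feasibility, and optimality in turn, beginning from a weighted average of a distance inequality with a free comparison multiplier.

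The third of these is the closest to our proof. Related results appear in [1], through convex envelopes, and in [15], for wireless networks. For convex problems, optimality of averaged primal iterates is proved in [10].

The ingredients we use are classical. Inequality (4) below is the basic estimate for subgradient methods [4], [14], and the paragraph "Convergence" in Appendix A is the standard argument from it. Leaving the comparison point free is the usual regret bound for online gradient descent [17], and deducing duality from a regret bound is an idea of Freund and Schapire [7]. Our contribution is to arrange these so that the second stage reduces to taking a limit in a line already proved for the first.

## II. Nonconcave Utility Flows: Optimality from the Price Update

### A. Why does continuity suffice?

The following is the theorem of Chiang, Zhang, and Hande, with the step sizes made explicit. It is proved in Appendix A.

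**Theorem 1.** Under Assumptions 1 and 2, suppose that the price-based rate allocation is continuous at every optimal price. Then the duality gap is zero, and there is a globally optimal allocation $x^*$ such that $x(t)\to x^*$ in every run of (2,3) for which either

- (a) $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$, or
- (b) the step sizes are arbitrary and the prices converge to an optimal price.

Case (a) contains the rule $\alpha(t)=\beta/t$ named in [3]. Case (b) contains every other rule to which the proof in [3] applies.

The idea is as follows. Suppose the rates settle at $x^*$, and some price $\mu$ has $L(x^*,\mu)<D^*$. Then every late update reduces the squared distance from the current price to $\mu$ by at least a fixed multiple of the step size. This is impossible, because the step sizes have infinite sum. Thus $L(x^*,\mu)\ge D^*$ for all $\mu\succeq0$, which says that $x^*$ is feasible and optimal.

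Appendix A is therefore the classical proof of price convergence, written out in full, followed by a few lines. The routes in Section I-D all need that classical proof as well, together with their second stage.

### B. Limits without continuity

Continuity serves only to make the rates converge. Their limit is optimal for a different reason, as the next statement records. Its proof is in Appendix B.

**Theorem 2.** Under Assumptions 1 and 2, suppose that the utilities are upper semicontinuous, $\alpha(t)\to0$, and $\sum_t\alpha(t)=\infty$. If the rates converge in some run of (2,3), then their limit is globally optimal and the duality gap is zero.

Under these assumptions the rates may oscillate, but they cannot converge to an infeasible or merely locally optimal allocation. Zero duality gap is thus necessary for convergence.

Theorem 3 of [3] states that continuity at some optimal price is also necessary. That statement is not correct, as the following example shows. The instance is of the kind used in [3, Appendix C] to separate continuity from zero duality gap.

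**Example 1.** One source with $X=[0,2]$ uses one link of capacity $1$. Its utility is continuous, increasing, and sigmoidal:

$$U(x)=\begin{cases}x^2,&0\le x\le1,\\[2pt] \tfrac32-\tfrac12(2-x)^2,&1\le x\le2.\end{cases}$$

The optimal rate is $1$. The price-based rate is $2-\lambda$ for $\lambda<1$, either $0$ or $1$ for $\lambda=1$, and $0$ for $\lambda>1$. Hence $g(\lambda)=1+\frac12(1-\lambda)^2$ for $\lambda\le1$, and $g(\lambda)=\lambda$ for $\lambda\ge1$. The only optimal price is $1$, and continuity fails there.

Take any step sizes with $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$, and start from a time after which $\alpha(t)<1$.

- While the price exceeds $1$, it falls by $\alpha(t)$ per step, so it is at most $1$ after finitely many steps.
- At price $1$, the source either chooses rate $1$ forever, or at some point chooses rate $0$ and sends the price below $1$.
- Below $1$, we have $1-\lambda(t+1)=(1-\alpha(t))(1-\lambda(t))$. The price increases to $1$ without reaching it, and $x(t)=2-\lambda(t)\to1$.

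So the rates converge to the global optimum for every initial price and every way of breaking ties. Since $g$ has a corner at the optimal price, this is also a case where Theorem 2 applies and the route through differentiability does not.

### C. Slowly diminishing step sizes

Rules such as $\alpha(t)=\beta/\sqrt t$ are not covered by case (a) of Theorem 1. They can be handled without showing that the prices have a limit, as is done in Appendix C.

**Theorem 3.** In addition to the hypotheses of Theorem 1, suppose that some $x^0\in X$ has finite utility and $h(x^0)\succ0$. Then $x(t)\to x^*$ whenever $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$.

The extra hypothesis holds whenever the capacities and rate bounds are positive and the utilities are finite at positive rates.

## III. Concluding Remarks

Convergence of the prices, feasibility of the limiting rates, and their global optimality all follow from one inequality for the price update. The proofs use neither additivity nor monotonicity of the utility, and they use only boundedness and continuity of $h$. They therefore apply unchanged to continuous nonlinear constraints on $X$. They do not make the continuity hypothesis easier to check for a given network.

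## Appendix A: Proof of Theorem 1

*Proof:* For any $\mu\succeq0$, put

$$e_t(\mu)=(\lambda(t)-\mu)^Th(x(t))=g(\lambda(t))-L(x(t),\mu).$$

Replacing negative coordinates by zero does not increase the distance to $\mu$. Expanding the square in (3) therefore gives

$$\|\lambda(t+1)-\mu\|^2\le\|\lambda(t)-\mu\|^2-2\alpha(t)e_t(\mu)+G^2\alpha(t)^2. \tag{4}$$

Assume (a). If $e_t(\mu)\ge\delta>0$ for all large $t$, then, since $\alpha(t)\to0$, the squared distance eventually drops by at least $\delta\alpha(t)$ per step and becomes negative. Hence

$$\liminf_{t\to\infty}e_t(\mu)\le0\qquad\text{for all }\mu\succeq0. \tag{5}$$

*Convergence.* If $\mu$ is optimal, then $e_t(\mu)\ge g(\lambda(t))-D^*\ge0$. By (4),

$$V_t(\mu)=\|\lambda(t)-\mu\|^2+G^2\sum_{k\ge t}\alpha(k)^2$$

is nonincreasing, so the prices are bounded. By (5), some subsequence has $g(\lambda(t))\to D^*$ and converges to a point $\lambda^*$, which is therefore optimal. The nonincreasing sequence $V_t(\lambda^*)$ tends to zero along this subsequence, so $\lambda(t)\to\lambda^*$. Continuity gives $x(t)\to x^*:=x^*(\lambda^*)$.

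*Optimality.* Now $e_t(\mu)\to(\lambda^*-\mu)^Th(x^*)=D^*-L(x^*,\mu)$, so (5) reads

$$U(x^*)+\mu^Th(x^*)\ge D^*\qquad\text{for all }\mu\succeq0. \tag{6}$$

Letting each coordinate of $\mu$ grow in turn gives $h(x^*)\succeq0$. Taking $\mu=0$ gives $U(x^*)\ge D^*\ge L(y,\lambda^*)\ge U(y)$ for every feasible $y$. Thus $x^*$ is globally optimal and the gap is zero.

*Other runs.* Fix the $x^*$ obtained from one run with $\alpha(t)=1/t$. By (6), it is a maximizer, hence the only one, at every optimal price. So $x(t)\to x^*$ in any run whose prices converge to an optimal price, which covers both (a) and (b). ■

## Appendix B: Proof of Theorem 2

*Proof:* The derivation of (5) used only $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$. Let $x(t)\to\bar x$. Since $e_t(\mu)\ge D^*-L(x(t),\mu)$, upper semicontinuity and (5) give

$$L(\bar x,\mu)\ge\limsup_{t\to\infty}L(x(t),\mu)\ge D^*\qquad\text{for all }\mu\succeq0.$$

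This is (6) for $\bar x$. The three sentences after (6) now apply, with $\lambda^*$ any optimal price. ■

## Appendix C: Proof of Theorem 3

*Proof:* Since $g(\lambda)\ge U(x^0)+\lambda^Th(x^0)$, the continuous function $g$ has compact sublevel sets on $\lambda\succeq0$. In particular, the set $\Lambda^*$ of optimal prices is nonempty and compact.

We use the standard estimate for the distance $d_t$ from $\lambda(t)$ to $\Lambda^*$ (cf. [14]). Fix $\epsilon>0$. By compactness of the sublevel sets, there is $\delta>0$ such that $g\ge D^*+\delta$ at all prices whose distance from $\Lambda^*$ is at least $\epsilon$. Consider $t$ so large that $G^2\alpha(t)\le\delta$ and $G\alpha(t)\le\epsilon$ from then on. Applying (4) with $\mu$ a nearest optimal price gives

$$d_{t+1}^2\le\begin{cases}d_t^2-\delta\alpha(t),&d_t\ge\epsilon,\\ 2\epsilon^2,&d_t<\epsilon.\end{cases}$$

The first case cannot persist forever, and both cases preserve the bound $d_t^2\le2\epsilon^2$. This bound therefore holds for all large $t$, and so $d_t\to0$.

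Every subsequence of the prices thus has a further subsequence converging to an optimal price. By the last paragraph of Appendix A, the maximizer at that price is $x^*$, so continuity makes the corresponding rates converge to $x^*$. Hence $x(t)\to x^*$. ■
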